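\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Simpler Proof of the Communication Round and Computation
  Bounds for Exclusive Prefix Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In an exclusive scan, each of $p\geq 2$ ranked processors contributes
  a vector and obtains the sum of the vectors of all lower ranked
  processors under an associative operator $\oplus$. For fully
  connected, one-ported message-passing systems, a theorem of Tr\"aff
  (2025) states that $q=\ceil{\log_2(p-1)+\log_2\frac{4}{3}}$
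  send-receive rounds and $q-1$ applications of $\oplus$ suffice. We
  prove these bounds, and improve them, with a simpler algorithm that
  has one loop and one invariant. It is the usual doubling algorithm
  for the inclusive scan, except that in some rounds each addition is
  done by the holder of its left operand. This rotates the partial
  results, and the binary digits of $p-1$ select rotations that deliver
  every prefix sum to the processor that needs it. The algorithm takes
  $\ceil{\log_2 p}\leq q$ rounds, and no processor applies $\oplus$ more
  than $\ceil{\log_2 p}-1$ times. For general $\oplus$, no algorithm
  with an input-independent communication pattern takes fewer rounds.
\end{abstract}

\section{Introduction}

Prefix sums, or scans, are among the basic tools of parallel
programming~\cite{Blelloch89}, and MPI offers them as collective
operations~\cite{MPI}. There are $p\geq 2$ processors with ranks
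$0,\ldots,p-1$, and processor $r$ holds a vector $V_r$. Vectors are
combined by an associative operator $\oplus$, for which we assume
neither commutativity, nor an identity, nor inverses. The result $W_r$
required on processor $r$ depends on the variant:
\begin{itemize}
\item in the inclusive scan, $W_r=V_0\oplus\cdots\oplus V_r$ for every
  $r$;
\item in the exclusive scan, $W_r=V_0\oplus\cdots\oplus V_{r-1}$ for
  $r>0$, and processor $0$ has no result.
\end{itemize}
The system is fully connected and one-ported. In a \emph{round}, a
processor can send one vector to any processor and at the same time
receive one from a possibly different processor. We count rounds and
applications of $\oplus$ to pairs of vectors. Throughout,
\[
  n=\ceil{\log_2 p}
  \qquad\text{and}\qquad
  q=\ceil{\log_2(p-1)+\log_2\tfrac{4}{3}}.
\]

The classical doubling
algorithm~\cite{HillisSteele86,KoggeStone73,KRS85} performs the
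inclusive scan in $n$ rounds. It computes all the sums that the
exclusive scan asks for, but leaves each of them one rank too low, and
moving them afterwards costs another round. The main theorem of
Tr\"aff~\cite[Theorem~1]{Traff25} states that his $123$-doubling
algorithm performs the exclusive scan in $q$ rounds with $q-1$
applications of $\oplus$. That algorithm uses two special rounds to set
up an exclusive invariant and then doubles with a different sequence of
skips. The count $q-1$ is that of the last processor; other processors
can need $q$ applications (see Section~\ref{sec:comparison}).

A sequel~\cite{Traff26} gives two more algorithms. The first allows any
number $q'$ of initial rounds before changing phase. The second adapts
an all-reduce algorithm that goes back to Bar-Noy, Kipnis and
Schieber~\cite{BKS93}, and lets the bits of $p-1$ decide whether an
inclusive or an exclusive partial result is sent. For $n$ rounds and
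$p=2^n$, the bounds given for both are about $2n$ applications per
processor. For powers of two and in a different model, Bkakria et
al.~\cite{BMOY26} also avoid the final shift, with two partial results
per position and up to $2n-1$ applications. All these constructions have
to manage two kinds of partial results.

This note shows that one kind is enough. We keep the additions of the
inclusive algorithm and change only where they are done. No initial
phase or exclusive invariant is needed, the skips are the powers of two,
and the number of rounds is the length of a single loop. The outcome,
Theorem~\ref{thm:main}, is an exclusive scan in $n\leq q$ rounds with at
most $n-1\leq q-1$ applications of $\oplus$ on \emph{every} processor.
Section~\ref{sec:algorithm} contains the whole proof.
Section~\ref{sec:comparison}, on which that proof does not depend,
verifies the original statement for the $123$-doubling algorithm itself
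and takes up a question left open in~\cite{Traff25,Traff26}.

Both ingredients are old. One is the doubling recurrence. The other is
the splitting of a cyclic shift according to the binary digits of its
length, as in a barrel shifter or in the all-to-all algorithm of Bruck
et al.~\cite{BHKUW97}. Our contribution is the observation that the same
messages can serve both purposes.

\section{Algorithm}
\label{sec:algorithm}

For $0\leq j<p$ and $a\geq 1$, let
\[
  S_j^a=\bigoplus_{i=\max(0,j-a+1)}^{j}V_i
\]
be the sum over the window of width $a$ that ends at $j$. Thus
$S_j^1=V_j$, and $S_j^a=V_0\oplus\cdots\oplus V_j$ as soon as $a>j$. For
$s\geq 1$, splitting off the last $s$ terms, if there are more than $s$,
gives
\begin{equation}
  \label{eq:split}
  S_j^{a+s}=
  \begin{cases}
    S_{j-s}^a\oplus S_j^s & \text{if } j\geq s,\\
    S_j^s & \text{if } j<s.
  \end{cases}
\end{equation}
The inclusive doubling algorithm evaluates~\eqref{eq:split} with
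$a=s=2^k$ in rounds $k=0,\ldots,n-1$, always on the processor that holds
the right operand.

The holder of the left operand could do the addition equally well. The
end of its window then advances by $s$. We want the window on processor
$r$ to end at $r-1$ instead of $r$, which modulo $p$ is an advance by
$p-1$. Since $p-1<2^n$, we can write
\[
  p-1=\sum_{k=0}^{n-1}b_k2^k,\qquad b_k\in\{0,1\},
\]
and advance in exactly the rounds with $b_k=1$.

In detail, processor $r$ keeps an index $j$ and a partial result $W$.
The invariant after $k$ rounds, with $s=2^k$, is
\begin{equation}
  \label{eq:inv}
  W=S_j^s,\qquad\text{where } j=\Bigl(r+\sum_{i<k}b_i2^i\Bigr)\bmod p.
\end{equation}
It holds at the start with $j=r$ and $W=V_r$. Suppose that it holds
before round $k$. All indices are offset from the ranks by the same
amount, so the processors $(r\pm s)\bmod p$ have the indices
$(j\pm s)\bmod p$. Processor $r$ gets a left operand $L$ and a right
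operand $R$ as follows.
\begin{itemize}
\item If $b_k=0$, it takes its own $W$ as $R$ and receives the $W$ of
  processor $(r-s)\bmod p$ as $L$.
\item If $b_k=1$, it takes its own $W$ as $L$, receives the $W$ of
  processor $(r+s)\bmod p$ as $R$, and sets $j\gets(j+s)\bmod p$.
\end{itemize}
The messages form a cyclic shift, so each processor sends once and
receives once. In both cases we now have $L=S_{(j-s)\bmod p}^s$ and
$R=S_j^s$. By~\eqref{eq:split}, the update $W\gets L\oplus R$ if
$j\geq s$, and $W\gets R$ otherwise, establishes~\eqref{eq:inv} for
$k+1$. After $n$ rounds, a processor $r>0$ has $j=(r+p-1)\bmod p=r-1$,
and since $2^n\geq p$ it holds $W=V_0\oplus\cdots\oplus V_{r-1}$, as
required.

A processor applies $\oplus$ at most once per round, and there is a
round in which it does not. For $r>0$, the index starts at $r$ and ends
at $r-1$, so in some round it decreases. In that round $j$ is replaced
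by $j+s-p<s$, and the update is a copy. Processor $0$ needs no result
and leaves out its last update. Finally, the integer $2^q$ is at least
$\frac{4}{3}(p-1)>p-1$, hence at least $p$, which gives $n\leq q$.

\begin{algorithm}[t]
  \caption{Rotated doubling on processor $r$. The input is $V$, the
    result (for $r>0$) is left in $W$, and $b_k$ is bit $k$ of $p-1$.
    The two operations joined by $\parallel$ take place simultaneously.}
  \label{alg:rotated}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus$}
    \State $W,j\gets V,r$
    \For{$k=0,\ldots,n-1$}
    \State $s\gets 2^k$
    \If{$b_k=0$}
    \State $\bidirec{W,(r+s)\bmod p}{L,(r-s)\bmod p}$
    \State $R\gets W$
    \Else
    \State $\bidirec{W,(r-s)\bmod p}{R,(r+s)\bmod p}$
    \State $L,j\gets W,(j+s)\bmod p$
    \EndIf
    \State \textbf{if} $r=0\wedge k=n-1$ \textbf{then return}
    \State \textbf{if} $j\geq s$ \textbf{then} $W\gets L\oplus R$
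           \textbf{else} $W\gets R$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

We call the procedure \emph{rotated doubling}. It is written out as
Algorithm~\ref{alg:rotated}, and Table~\ref{tab:example} traces a run.
We have proved the following.

\begin{theorem}
  \label{thm:main}
  For every associative operator $\oplus$ and $p\geq 2$ fully connected,
  one-ported processors, Algorithm~\ref{alg:rotated} computes the
  exclusive scan in $\ceil{\log_2 p}\leq q$ send-receive rounds, and
  every processor applies $\oplus$ at most $\ceil{\log_2 p}-1\leq q-1$
  times.
\end{theorem}

\begin{table}[t]
  \caption{The partial results of Algorithm~\ref{alg:rotated} for $p=7$,
    where $n=q=3$. An entry such as $012$ stands for
    $V_0\oplus V_1\oplus V_2$, and its last digit is the index $j$. Each
    bold entry costs one application of $\oplus$.}
  \label{tab:example}
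  \begin{center}
    \begin{tabular}{lccccccc}
      \toprule
      Processor $r$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
      \midrule
      Input & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
      Round $0$, $b_0=0$ & 0 & \textbf{01} & \textbf{12} & \textbf{23}
        & \textbf{34} & \textbf{45} & \textbf{56}\\
      Round $1$, $b_1=1$ & \textbf{012} & \textbf{0123} & \textbf{1234}
        & \textbf{2345} & \textbf{3456} & 0 & 01\\
      Round $2$, $b_2=1$ & -- & 0 & 01 & 012 & 0123 & \textbf{01234}
        & \textbf{012345}\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\section{Comparison}
\label{sec:comparison}

Theorem~\ref{thm:main} attains the bounds of~\cite{Traff25} with a
different algorithm. Since the theorem there names the $123$-doubling
algorithm, we also check that algorithm, by restating Tr\"aff's argument
in terms of~\eqref{eq:split}. Messages to ranks beyond $p-1$ are neither
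formed nor sent. In round $0$, processor $r$ sends $V_r$ to $r+1$, which
stores it as $W$. In round $1$, it sends $S_r^2$ to $r+2$; this is
$W\oplus V_r$, or $V_0$ if $r=0$. In round $k\geq 2$, each processor
$r>0$ sends $W$ to $r+3\cdot 2^{k-2}$. From round $1$ on, a received
vector is added to $W$ from the left.

On processor $r>0$, these updates are~\eqref{eq:split} with $j=r-1$,
first for $(a,s)=(2,1)$ and then for $a=s=3\cdot 2^{k-2}$. Hence after
$k\geq 2$ rounds, $W$ is the sum over the window of width
$3\cdot 2^{k-2}$ that ends at $r-1$. By definition, $q$ is the least
integer with $3\cdot 2^{q-2}\geq p-1$, so after $q$ rounds all results
are complete and nothing more is sent. (If $p=2$, then $q=1$ and round
$0$ suffices.) The last processor receives in all $q$ rounds and never
sends. This gives the original theorem with its count made explicit.

\begin{proposition}[cf.~{\cite[Theorem~1]{Traff25}}]
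  For $p\geq 2$, the $123$-doubling algorithm computes the exclusive
  scan in $q$ rounds. Every processor applies $\oplus$ at most $q-1$
  times to update $W$, and processor $p-1$ applies it exactly $q-1$
  times in all. The processors $1,\ldots,p-3$ apply it once more, to
  form their message in round $1$.
\end{proposition}

For instance, with $p=7$, processor $4$ of the $123$-doubling algorithm
applies $\oplus$ three times, in agreement with the per-processor bound
$q$ that~\cite[Proposition~1]{Traff26} gives for $q'=2$. In
Table~\ref{tab:example}, no processor does so more than twice.

The round in which Algorithm~\ref{alg:rotated} saves an application is
not the same for all processors, so a chain of dependent applications
can have length $n$. It never has length more than $\ceil{\log_2(p-1)}$,
the least depth of a binary expression with $p-1$ operands. Indeed, this
number equals $n$ unless $p-1$ is a power of two. In that case it equals
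$n-1$, and the last round has no applications, because $j=r-1<p-1=s$ for
all $r>0$.

Both~\cite{Traff25} and~\cite{Traff26} ask whether $\ceil{\log_2(p-1)}$
rounds with at most as many applications of $\oplus$ are possible. The
standard lower bound argument for broadcasting applies here. If the
communication pattern is independent of the input, then the number of
processors whose state can depend on $V_0$ starts at one and at most
doubles in each round. For integer addition, say, the results of all the
other $p-1$ processors depend on $V_0$, so this number must reach $p$.
Together with Theorem~\ref{thm:main}, this answers the question for such
algorithms.

\begin{proposition}
  Among exclusive scan algorithms for arbitrary associative operators
  with an input-independent communication pattern, the least number of
  rounds for $p\geq 2$ is $\ceil{\log_2 p}$. In this class,
  $\ceil{\log_2(p-1)}$ rounds with at most as many applications of
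  $\oplus$ per processor are possible if and only if $p-1$ is not one of
  $1,2,4,8,\ldots$.
\end{proposition}

\section{Summary}

The shift that turns an inclusive scan into an exclusive one can be
carried by the messages of the doubling algorithm itself. This gives a
proof, with a single invariant, that $\ceil{\log_2 p}$ send-receive
rounds and $\ceil{\log_2 p}-1$ applications of $\oplus$ per processor
suffice on $p\geq 2$ fully connected, one-ported processors, and the
bounds of~\cite{Traff25} follow. Unlike in the $123$-doubling algorithm,
messages travel in both directions and wrap around, and every processor
communicates in every round. We have made no measurements, so the effect
of this on the running time of \textsf{MPI\_Exscan} remains to be
determined.

\begin{thebibliography}{10}

\bibitem{BKS93}
Amotz Bar-Noy, Shlomo Kipnis, and Baruch Schieber.
An optimal algorithm for computing census functions in message-passing
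systems.
\emph{Parallel Processing Letters}, 3(1):19--23, 1993.

\bibitem{BMOY26}
Anis Bkakria, Madicke-Diadji Mbodj, Mawloud Omar, and Reda Yaich.
Rotation-optimal noncommutative prefix scans in bit-reversed homomorphic
layouts.
arXiv:2607.03631, 2026.

\bibitem{Blelloch89}
Guy E. Blelloch.
Scans as primitive parallel operations.
\emph{IEEE Transactions on Computers}, 38(11):1526--1538, 1989.

\bibitem{BHKUW97}
Jehoshua Bruck, Ching-Tien Ho, Shlomo Kipnis, Eli Upfal, and Derrick
Weathersby.
Efficient algorithms for all-to-all communications in multiport
message-passing systems.
\emph{IEEE Transactions on Parallel and Distributed Systems},
8(11):1143--1156, 1997.

\bibitem{HillisSteele86}
W. Daniel Hillis and Guy L. Steele, Jr.
Data parallel algorithms.
\emph{Communications of the ACM}, 29(12):1170--1183, 1986.

\bibitem{KoggeStone73}
Peter M. Kogge and Harold S. Stone.
A parallel algorithm for the efficient solution of a general class of
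recurrence equations.
\emph{IEEE Transactions on Computers}, C-22(8):786--793, 1973.

\bibitem{KRS85}
Clyde P. Kruskal, Larry Rudolph, and Marc Snir.
The power of parallel prefix.
\emph{IEEE Transactions on Computers}, C-34(10):965--968, 1985.

\bibitem{MPI}
MPI Forum.
\emph{MPI: A Message-Passing Interface Standard, Version 4.1}, 2023.

\bibitem{Traff25}
Jesper Larsson Tr\"aff.
Communication round and computation efficient exclusive prefix-sums
algorithms (for MPI\_Exscan).
arXiv:2507.04785, 2025.

\bibitem{Traff26}
Jesper Larsson Tr\"aff.
Two efficient message-passing exclusive scan algorithms.
arXiv:2604.25667, 2026.

\end{thebibliography}

\end{document}
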